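# THE CONVERGENCE BALL OF NONSTATIONARY NEWTON-LIKE METHODS FOR NEARLY SYMMETRIC EQUATIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The known convergence balls of inexact Newton-like methods shrink to a point as the contraction factor of the inner solver tends to one. We obtain a ball that does not depend on this factor. The assumptions are that the derivative at the solution is close to a symmetric positive definite operator on a Hilbert space, that a center Lipschitz condition holds in the energy norm, and that the inner steps satisfy a uniform descent inequality. The inner solver may change discontinuously at every step, and the numbers of inner steps are arbitrary. The radius has optimal order in the descent constant. A global version holds for small non-gradient perturbations of smooth, strongly convex problems. We apply the results to variable metric iterations, truncated conjugate gradients and the Newton-arithmetic mean method.

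*2020 Mathematics Subject Classification:* 65J15, 65H10, 65F10, 47H05.

*Key words and phrases:* inexact Newton-like method, convergence ball, center Lipschitz condition, nonstationary splitting, variable metric, mesh independence.

## 1. Introduction

We consider the approximation of a solution $x^*$ of the equation

$$F(x)=0, \tag{1.1}$$

where $F$ maps a ball of a real Hilbert space $X$ into $X$. For large problems the Newton equation is seldom solved exactly. One uses instead an inexact Newton-like method (INLM),

$$A_nw_n=-F(x_n),\qquad x_{n+1}=x_n+w_n,\qquad n=0,1,\dots, \tag{1.2}$$

in which $A_n$ represents a preconditioner or several steps of an inner iteration. Local analysis asks for a ball $U(x^*,r)$ of starting points from which (INLM) converges.

Argyros and George [2], refining Chen and Sun [5] and using the Lipschitz conditions of Wang [15], assume that

$$\|A_n^{-1}F'(x_n)\|\le a_1,\qquad \|A_n^{-1}F'(x_n)-I\|\le a_2<1 .$$

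For a radius Lipschitz constant $L$ and a center Lipschitz constant $L_0$ they obtain

$$r=\frac{2(1-a_2)}{La_1+2L_0(1-a_2)}. \tag{1.3}$$

For the Newton-arithmetic mean method (NAM) of Galligani [9], their radius has $(1-a_2)^2$ in place of $1-a_2$. The radii in [8], [12], [17] also vanish as the inner contraction factor tends to one.

For relaxation applied to a second order elliptic problem with mesh size $h$, the number $1-a_2$ has order $h^2$. The guaranteed radii then have order $h^2$ or $h^4$. Mesh independence is known for Newton's method [1], [16] and for multigrid inner solvers [4], where this degeneration does not occur.

We show that, for nearly symmetric equations, the operators $A_n$ need not be close to $F'$ for the ball to be large. It suffices that they are descent operators comparable *with one another*.

Let $(\cdot,\cdot)$ be the inner product of $X$, and let $B$ and $D$ be bounded, self-adjoint and coercive operators. Typically $B=F'(x^*)$ and $D$ is its diagonal. Put

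$$\langle x,y\rangle=(Bx,y),\quad \|x\|^2=\langle x,x\rangle,\quad |x|^2=(Dx,x),\quad |p|_*^2=(Bp,D^{-1}Bp),\quad \kappa=\sup_{x\ne0}\frac{|x|^2}{\|x\|^2}.$$

Then $|\langle p,x\rangle|\le |p|_*|x|$. From now on balls, operator norms, gradients and Lipschitz constants refer to the energy norm $\|\cdot\|$. Adjoints and operator inequalities refer to $(\cdot,\cdot)$. The number $\kappa$ plays the role of the condition number.

For $t>0$ we use the quadratic $J$- and $K$-functionals of interpolation theory [3]:

$$J_t(w)^2=\|w\|^2+t^{-1}|w|^2,\qquad K_t(v)=\sup_{w\ne 0}\frac{\langle v,w\rangle}{J_t(w)} .$$

They satisfy

$$K_t(v)^2=\min_{v=u+p}\big(\|u\|^2+t|p|_*^2\big), \tag{1.4}$$

$$K_t(v)\le\|v\|,\qquad K_s^2\le\max\{1,s/t\}K_t^2,\qquad J_s^2\le\max\{1,t/s\}J_t^2 . \tag{1.5}$$

In (1.4), "$\le$" is the Cauchy–Schwarz inequality, and equality holds for $u=(B+D/t)^{-1}Bv$.

Let $a\ge1$. We call $w$ an **$(a,t)$-correction** of $v$ if

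$$K_t(v)^2+J_t(w)^2\le a\big(\|v\|^2-\|v+w\|^2\big). \tag{1.6}$$

For $v=B^{-1}F(x_n)$ and $w=w_n$, the bracket equals $2(A_nw,w)-(Bw,w)$. Condition (1.6) combines a smoothing property, of the kind used in algebraic multigrid [14], with a bound on the step. It does not require $\|v+w\|/\|v\|$ to be bounded away from one. We call $t$ the *duration* of the step. Section 3 verifies (1.6) for standard solvers, with $a$ independent of $\kappa$.

The **(C) conditions** are the following: $F(x^*)=0$, $F$ is Fréchet differentiable on $U(x^*,2r)$, and on this ball

$$\|B^{-1}(F'(x^*)-B)\|\le\delta,\qquad \|B^{-1}(F'(x)-F'(x^*))\|\le\int_0^{\|x-x^*\|}L_0(u)\,du, \tag{1.7}$$

where $L_0\ge0$ is integrable. We write

$$\theta(r)=\delta+\int_0^{2r}L_0(u)\,du .$$

If $F'(x^*)$ is self-adjoint and coercive, we take $B=F'(x^*)$ and $\delta=0$. Then (1.7) is the center Lipschitz condition of [2], in the energy norm.

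Our main result is that, under (C), the inequality $\theta(r)\le c/a$ guarantees convergence from $U(x^*,r)$, where $c$ is an absolute constant. This holds for every method built from $(a,t)$-corrections of infinite total duration, with any numbers of inner steps (Theorems 2.3 and 2.4). For $\delta=0$ and constant $L_0$ the radius has order $1/(aL_0)$. This order is optimal, and the restriction on $\delta$ cannot be dropped (Example 3.2). Theorem 2.2 is a global version.

When $F$ is a gradient, such statements follow from the decrease of its potential [13]. Here $F'(x)$ need not be symmetric, and the error can increase in a single step. For non-gradient monotone equations, variable metric theorems such as that of Combettes and Vũ [6] cover more general operators, but impose a summability condition on the changes of the metric. We impose no condition of that type.

The key fact is that a chain of descent steps is again a descent step, with a constant independent of the length of the chain (Proposition 2.1). Its proof uses the Douglas integral [7] and the idea, due to Kaplan [11] for linear parabolic equations, of controlling half a time derivative.

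We prepare the proof with two auxiliary lemmas. The **(G) conditions** on a map $v:X\to X$ are that

$$v=\nabla\Phi-g,$$

where $\Phi-\frac12\|\cdot\|^2$ is convex, $\nabla\Phi$ is $\ell$-Lipschitz with $\ell\ge1$, and $g$ is $\theta$-Lipschitz with $\theta\le\frac12$. Then

$$\|v(x)-v(y)\|\le2\ell\|x-y\|,\qquad \langle v(x)-v(y),x-y\rangle\ge\tfrac12\|x-y\|^2. \tag{1.8}$$

Define

$$W(x,y)=2\Phi(x)-2\Phi(y)-\langle g(x)+g(y),x-y\rangle,\qquad E_t(x,y)=K_t(v(x))^2+J_t(y-x)^2 .$$

The function $W$ is antisymmetric, and strong convexity gives

$$2\langle v(y),x-y\rangle+\tfrac12\|x-y\|^2\le W(x,y)\le2\langle v(x),x-y\rangle-\tfrac12\|x-y\|^2. \tag{1.9}$$

Expanding the definition,

$$W(x,y)+W(y,z)-W(x,z)=\langle g(z)-g(y),x-y\rangle+\langle g(x)-g(y),y-z\rangle,$$

and therefore

$$|W(x,y)+W(y,z)-W(x,z)|\le\theta\big(\|x-y\|^2+\|y-z\|^2\big). \tag{1.10}$$

The symbol $\lesssim$ hides a factor that depends only on $\ell$.

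**LEMMA 1.1.** *Suppose the (G) conditions. Let $z_i\in X$ and $s_i>0$ be $m$-periodic sequences with $\frac12\le s_{i+1}/s_i\le2$. Then*

$$\Big|\sum_{i=0}^{m-1}W(z_i,z_{i+1})\Big|\lesssim\theta E,\qquad\text{where } E=\sum_{i=0}^{m-1}E_{s_i}(z_i,z_{i+1}).$$

*Proof.* Divide $\mathbb R$ into intervals $I_i=[\tau_i,\tau_{i+1}]$ of length $s_i$, with $\tau_0=0$, and put $S=\tau_m$. For $S$-periodic Lipschitz functions $f,h:\mathbb R\to X$ let

$$[f,h]=\frac1{2\pi}\int_0^S\!\!\int_{\mathbb R}\frac{\langle f(\tau)-f(\sigma),h(\tau)-h(\sigma)\rangle}{(\tau-\sigma)^2}\,d\sigma\,d\tau,\qquad [f]=[f,f]^{1/2}.$$

Since $\int_{\mathbb R}|e^{i\omega y}-1|^2y^{-2}dy=2\pi|\omega|$, Parseval's identity gives

$$[f,h]=S\sum_{\omega\in(2\pi/S)\mathbb Z}|\omega|\,\langle\hat f(\omega),\hat h(\omega)\rangle .$$

By the Cauchy–Schwarz inequality,

$$\Big|\int_0^S\langle f,h'\rangle\Big|\le[f][h],\qquad [f,h]^2\le\int_0^S|f|_*^2\int_0^S|h'|^2 . \tag{1.11}$$

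We also need the following estimate. If on each $I_i$ we have $\|h\|\le\beta_i$ and $h$ is $(\beta_i/s_i)$-Lipschitz, with $\beta_i$ periodic, then

$$[h]^2\lesssim\sum_{i=0}^{m-1}\beta_i^2 . \tag{1.12}$$

Indeed, a rectangle $I_i\times I_l$ with $|i-l|\le1$ contributes at most $2(\beta_i^2+\beta_l^2)$ to the double integral, by the Lipschitz bound. On the other rectangles the numerator is at most $2\beta_i^2+2\beta_l^2$, and $|\tau-\sigma|\ge s_i/2$. By symmetry and periodicity, their total contribution is at most

$$4\sum_{i=0}^{m-1}\beta_i^2s_i\int_{|y|\ge s_i/2}y^{-2}dy=16\sum_{i=0}^{m-1}\beta_i^2 .$$

Now let $v(z_i)=u_i+p_i$ be the minimizing decomposition in (1.4) for $t=s_i$. Let $z,u,p,\gamma$ be the piecewise linear functions with values $z_i,u_i,p_i,g(z_i)$ at $\tau_i$. Then

$$\int_0^S|z'|^2\le E,\qquad\int_0^S|p|_*^2\le2E,\qquad[u]^2\lesssim E .$$

The last bound is (1.12) with $\beta_i=\|u_i\|+\|u_{i+1}\|$.

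The functions $e_1=v\circ z-u-p$ and $e_2=\gamma-g\circ z$ vanish at the nodes. So (1.12) applies to them with $\beta_i=4\ell\|z_{i+1}-z_i\|$ and $\beta_i=2\theta\|z_{i+1}-z_i\|$, respectively. This gives $[e_1]\lesssim\sqrt E$ and $[e_2]\lesssim\theta\sqrt E$.

Using (1.8) under the double integral, and then (1.11), we get

$$\tfrac12[z]^2\le[v\circ z,z]=[p,z]+[u+e_1,z]\lesssim E+\sqrt E\,[z].$$

Hence $[z]\lesssim\sqrt E$, and $[\gamma]\le\theta[z]+[e_2]\lesssim\theta\sqrt E$. The terms containing $\Phi$ cancel over a period, so

$$\Big|\sum_{i=0}^{m-1}W(z_i,z_{i+1})\Big|=2\Big|\int_0^S\langle\gamma,z'\rangle\Big|\le2[\gamma][z]\lesssim\theta E. \qquad\square$$

The second lemma, a construction of Whitney type, replaces arbitrary durations by slowly varying ones.

**LEMMA 1.2.** *Let $0=T_0<\dots<T_n=T$, $t_k=T_{k+1}-T_k$ and $0<\eta\le\frac18$. There are nodes $0=\tau_0<\dots<\tau_m=T$, with $s_i=\tau_{i+1}-\tau_i$, such that:*

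(i) *the ratios $s_{i+1}/s_i$ and $s_0/s_{m-1}$ lie in $[\frac12,2]$, and $s_0\ge\eta T/16$;*

(ii) *if $\tau_i\in[T_k,T_{k+1})$, then $s_i\ge\eta t_k/16$;*

(iii) *the intervals $[T_k,T_{k+1})$ that contain no node have total length at most $4\eta T$.*

*Proof.* On $[0,T]$ define

$$h(\tau)=\max\Big\{\eta T-\tau,\ \ \eta T-(T-\tau),\ \ \max_k\big(\eta t_k-\operatorname{dist}(\tau,[T_k,T_{k+1}])\big)\Big\}.$$

This function is positive and $1$-Lipschitz, and $h\le\eta T=h(0)=h(T)$. Since $\int_0^Td\tau/h\ge8$, we can choose the nodes so that $\int_{\tau_i}^{\tau_{i+1}}d\tau/h$ has a common value $\lambda\in[\frac18,\frac14]$.

On each cell $[\tau_i,\tau_{i+1}]$ the function $\log h$ varies by at most $\lambda$, and $s_i=\lambda h(\xi_i)$ for some point $\xi_i$ of the cell. Thus the ratios in (i) lie between $e^{-1/2}$ and $e^{1/2}$. Also $h/16\le s_i<h$ throughout the cell. This proves (i) and (ii).

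If $[T_k,T_{k+1})$ contains no node, it lies in one cell, so $h>t_k$ on it. At its interior points the maximum defining $h$ is therefore not attained by the term with index $k$. Each such point is within $\eta T$ of $0$ or $T$, or lies outside some $[T_l,T_{l+1}]$ at distance less than $\eta t_l$ from it. These points form a set of measure at most $2\eta T+2\eta\sum_lt_l=4\eta T$. $\square$

## 2. Local convergence of (INLM)

We first prove the composition property, then a global theorem, and then the local theorems. Under (G), call a pair $(x,y)$ **$(a,t)$-admissible** if

$$E_t(x,y)\le aW(x,y).$$

**PROPOSITION 2.1.** *Let $C_1=7000\ell^2$. There is $c_1\in(0,\frac12]$, depending only on $\ell$, with the following property. Suppose the (G) conditions, $a\ge1$ and $\theta\le c_1/a$. If $(x_k,x_{k+1})$ is $(a,t_k)$-admissible for $0\le k<n$, then $(x_0,x_n)$ is $(C_1a,T)$-admissible, where $T=t_0+\dots+t_{n-1}$.*

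*Proof.* We use induction on $n$. The case $n=1$ is clear, so let $n\ge2$.

Apply Lemma 1.2 with $T_k=t_0+\dots+t_{k-1}$ and $\eta=1/(8C_1)$. Call step $k$ *marked* if $[T_k,T_{k+1})$ contains a node. Divide the chain into *pieces*: each marked step is a piece, and so is each maximal run of unmarked steps.

For a piece $P$ with initial point $x_P$, final point $y_P$ and total duration $t_P$, write

$$W_P=W(x_P,y_P),\qquad E_P=E_{t_P}(x_P,y_P).$$

Step $0$ is marked, so every run has fewer than $n$ steps. By the hypothesis and the induction hypothesis,

$$E_P\le a_PW_P,\qquad a_P=\begin{cases}a&\text{for a marked step,}\\ C_1a&\text{for a run.}\end{cases} \tag{2.1}$$

Put $\Sigma=\sum_PW_P$ and $\overline W=W(x_0,x_n)$.

*Step 1. We show that $\Sigma\le2\overline W$.*

For $i<m$ let $k(i)$ be the index with $\tau_i\in[T_{k(i)},T_{k(i)+1})$, and let $k(m)=n$. Put $z_i=x_{k(i)}$. Close the polygon by setting $z_{m+1}=z_0=x_0$ and $s_m=s_0$. We claim that

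$$\sum_{i=0}^mE_{s_i}(z_i,z_{i+1})\le C(\eta,\ell)\sum_PE_P. \tag{2.2}$$

Let $i<m$. If $k(i+1)=k(i)$, the edge from $z_i$ to $z_{i+1}$ is trivial. Otherwise it consists of the marked step $k(i)$ followed by at most one run. Every piece occurs in exactly one edge. The marked step has duration at most $16s_i/\eta$, and the run has duration at most $s_i$. By (1.5),

$$\sum_{i<m}J_{s_i}(z_{i+1}-z_i)^2\le\frac{32}\eta\sum_PE_P .$$

The cell $[\tau_i,\tau_{i+1}]$ is covered by the time intervals of at most three consecutive pieces, beginning with step $k(i)$. One of them, say $Q$, has $t_Q\ge s_i/3$. By (1.5) and (1.8),

$$K_{s_i}(v(z_i))\le\sqrt3\,K_{t_Q}(v(x_Q))+2\ell\|z_i-x_Q\| .$$

Hence $K_{s_i}(v(z_i))^2$ is at most a constant, depending on $\ell$, times the sum of $E_P$ over these pieces. By Lemma 1.2(ii), a marked step contains at most $1+16/\eta$ nodes. Each piece is therefore used at most $3(1+16/\eta)$ times. This bounds the terms of (2.2) with $i<m$.

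For the closing edge we have

$$K_{s_0}(v(x_n))\le\sqrt2\,K_{s_{m-1}}(v(z_{m-1}))+2\ell\|z_m-z_{m-1}\|,$$

$$\frac{|x_n-x_0|^2}{s_0}\le\frac1{s_0}\Big(\sum_P\sqrt{t_PE_P}\Big)^2\le\frac{16}\eta\sum_PE_P .$$

Moreover, (1.8) gives

$$J_{s_0}(x_n-x_0)^2\le2\big(K_{s_0}(v(x_0))+K_{s_0}(v(x_n))\big)J_{s_0}(x_n-x_0)+\frac{|x_n-x_0|^2}{s_0}.$$

These three inequalities bound the term $i=m$ by quantities already estimated. This proves (2.2).

By (1.10), the sum $\sum_{i<m}W(z_i,z_{i+1})$ differs from $\Sigma$ by at most $\theta\sum_PE_P$. The closing edge contributes $-\overline W$. Lemma 1.1 with period $m+1$, together with (2.2) and (2.1), now gives

$$|\Sigma-\overline W|\le C_2\theta\sum_PE_P\le C_1C_2a\theta\,\Sigma .$$

Here $C_2\ge1$ depends only on $\eta$ and $\ell$, hence only on $\ell$. With $c_1=1/(2C_1C_2)$ we obtain $0\le\Sigma\le2\overline W$.

*Step 2. We recover the constant $C_1a$.*

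Put $b=(a\overline W)^{1/2}$. By Lemma 1.2(iii),

$$\sum_Pa_Pt_P\le aT+4\eta C_1aT\le2aT .$$

So for every endpoint $x_k$ of a piece,

$$|x_k-x_0|^2\le\Big(\sum_P\sqrt{a_Pt_PW_P}\Big)^2\le2aT\Sigma\le4Tb^2 . \tag{2.3}$$

The marked steps have total duration at least $T/2$. Hence some marked step $k$ satisfies $W(x_k,x_{k+1})\le2\Sigma t_k/T$. For this $k$, (1.5) gives

$$K_T(v(x_k))^2\le\frac T{t_k}\,aW(x_k,x_{k+1})\le4b^2 . \tag{2.4}$$

If $k>0$, the induction hypothesis applies to both $(x_0,x_k)$ and $(x_k,x_n)$. Then (1.10) yields

$$\overline W\ge(1-C_1a\theta)\big(W(x_0,x_k)+W(x_k,x_n)\big)\ge\tfrac12W(x_0,x_k).$$

The resulting bound $W(x_0,x_k)\le2b^2$ also holds for $k=0$.

Let $Y=J_T(x_k-x_0)$. The left inequality in (1.9), with (2.3) and (2.4), gives $Y^2\le8b^2+8bY$. Thus $Y\le9b$, and

$$K_T(v(x_0))\le K_T(v(x_k))+2\ell Y\le20\ell b .$$

Finally let $Z=J_T(x_n-x_0)$. Since $\overline W\ge0$, the right inequality in (1.9) and (2.3) give $Z^2\le80\ell bZ+4b^2$. Thus $Z\le81\ell b$, and

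$$E_T(x_0,x_n)\le(20^2+81^2)\ell^2b^2\le C_1a\overline W. \qquad\square$$

For durations $t_0,t_1,\dots$ put

$$\mu_n=\sum_{k<n}\min\{1,t_k/\kappa\}.$$

Then $\mu_n\to\infty$ exactly when $\sum t_k=\infty$.

**THEOREM 2.2.** *There is $c_2=c_2(\ell)>0$ with the following property. Suppose the (G) conditions, $a\ge1$ and $\theta\le c_2/a$. Let $x_0\in X$ be arbitrary, and let $x_{k+1}=x_k+w_k$, where*

$$K_{t_k}(v(x_k))^2+J_{t_k}(w_k)^2\le a\big(-2\langle v(x_k),w_k\rangle-\ell\|w_k\|^2\big),\qquad0\le k<n. \tag{2.5}$$

*Then $v$ has a unique zero $x^*$, and*

$$\|x_n-x^*\|\le2\sqrt\ell\;e^{-c_2\mu_n/a}\,\|x_0-x^*\| . \tag{2.6}$$

For $\ell=1$, condition (2.5) says exactly that $w_k$ is an $(a,t_k)$-correction of $v(x_k)$.

*Proof.* Take $c_2=\min\{c_1/2,\ 1/(128\ell C_1)\}$. By (1.8), the map $x\mapsto x-sv(x)$ is a contraction for small $s>0$. So $x^*$ exists and is unique.

Subtracting an affine function from $\Phi$, and its gradient from $g$, changes neither $v$ nor $W$. We may therefore assume that $\Phi(x^*)=0$ and $\nabla\Phi(x^*)=g(x^*)=0$. Then

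$$\|x-x^*\|^2\le2\Phi(x)\le\ell\|x-x^*\|^2 .$$

It follows that $|\langle g(x)+g(y),x-y\rangle|\le4\theta(\Phi(x)+\Phi(y))$, and so

$$(1-2\theta)\Phi(y)\le(1+2\theta)\Phi(x)-\tfrac12W(x,y). \tag{2.7}$$

The Lipschitz bounds on $\nabla\Phi$ and $g$ give

$$W(x_k,x_{k+1})\ge-2\langle v(x_k),w_k\rangle-(\ell+\theta)\|w_k\|^2\ge(a^{-1}-\theta)E_{t_k}(x_k,x_{k+1}). \tag{2.8}$$

Each step is thus $(2a,t_k)$-admissible. By Proposition 2.1, each pair $(x_k,x_l)$ with $k<l\le n$ is $(2C_1a,T)$-admissible, where $T=t_k+\dots+t_{l-1}$. In particular $W(x_k,x_l)\ge0$, and (2.7) gives $\Phi(x_l)\le2\Phi(x_k)$.

Suppose that $T\ge\kappa$. Then $J_T^2\le2\|\cdot\|^2$, so

$$K_T(v(x_k))^2\ge\tfrac12\|v(x_k)\|^2\ge\tfrac18\|x_k-x^*\|^2\ge\frac{\Phi(x_k)}{4\ell}.$$

With $\varepsilon=1/(32\ell C_1a)$, this gives $\frac12W(x_k,x_l)\ge2\varepsilon\Phi(x_k)$. Since $4\theta\le\varepsilon$, (2.7) yields $\Phi(x_l)\le(1-\varepsilon)\Phi(x_k)$.

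Group the steps into consecutive blocks, closing a block as soon as its sum of $\min\{1,t_k/\kappa\}$ reaches $1$. Every complete block has duration at least $\kappa$, and there are at least $(\mu_n-1)/2$ of them. Therefore

$$\Phi(x_n)\le2e^{-\varepsilon(\mu_n-1)/2}\Phi(x_0)\le4e^{-\varepsilon\mu_n/2}\Phi(x_0),$$

which implies (2.6). $\square$

In the rest of this section $\ell=1$, so $C_1$, $c_1$ and $c_2$ are absolute constants.

**THEOREM 2.3.** *Suppose the (C) conditions, let $a\ge1$, and let $r$ satisfy*

$$\delta+\int_0^{2r}L_0(u)\,du\le\frac{c_2}a .$$

*Suppose that $w_n$ is an $(a,t_n)$-correction of $B^{-1}F(x_n)$ whenever $x_n\in U(x^*,2r)$. Then, for every $x_0\in U(x^*,r)$, the iterates of (INLM) remain in $U(x^*,2r)$ and*

$$\|x_n-x^*\|\le2e^{-c_2\mu_n/a}\|x_0-x^*\|,\qquad n=0,1,\dots \tag{2.9}$$

*In particular, (INLM) converges to $x^*$ if $\sum t_n=\infty$.*

*Proof.* Let $\Pi$ be the nearest point projection onto the closed ball $V$ with center $x^*$ and radius $2\|x_0-x^*\|$. Put

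$$\Phi(x)=\tfrac12\|x-x^*\|^2,\qquad g(x)=\Pi x-x^*-B^{-1}F(\Pi x).$$

The map $\Pi$ is nonexpansive. By (1.7) and the mean value inequality, $g$ is $\theta(r)$-Lipschitz. Hence $v=\nabla\Phi-g$ satisfies (G) with $\ell=1$, and $v=B^{-1}F$ on $V$.

If $x_0,\dots,x_{n-1}\in V$, then (2.5) holds for $k<n$. Theorem 2.2 gives (2.9), and so $x_n\in V$. Induction completes the proof. $\square$

Next let $w_n$ be computed by an inner iteration for the Newton equation:

$$w_n^{(0)}=0,\qquad w_n^{(j+1)}=w_n^{(j)}+d_n^{(j)}\quad(0\le j<j_n),\qquad w_n=w_n^{(j_n)}. \tag{2.10}$$

**THEOREM 2.4.** *Let $c_3=c_2/(4C_1)$. Suppose the (C) conditions, $a\ge1$ and $\theta(r)\le c_3/a$. Let the integers $j_n\ge1$ be arbitrary. Suppose that, whenever $x_n\in U(x^*,2r)$, each $d_n^{(j)}$ is an $(a,t_n^{(j)})$-correction of*

$$B^{-1}\big(F(x_n)+F'(x_n)w_n^{(j)}\big).$$

*Then the conclusions of Theorem 2.3 hold with $t_n=\sum_jt_n^{(j)}$ and with $c_3$ in place of $c_2$.*

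*Proof.* Fix $x_n\in U(x^*,2r)$ and put $v_n=B^{-1}F(x_n)$. The affine map $w\mapsto v_n+B^{-1}F'(x_n)w$ satisfies (G) with $\ell=1$, $\theta=\theta(r)$ and

$$\Phi(w)=\tfrac12\|v_n+w\|^2,\qquad g(w)=w-B^{-1}F'(x_n)w .$$

By (2.8), the inner steps are $(2a,t_n^{(j)})$-admissible for this map. Proposition 2.1 gives

$$K_{t_n}(v_n)^2+J_{t_n}(w_n)^2\le2C_1a\,W(0,w_n)\le2C_1a\big(\|v_n\|^2-\|v_n+w_n\|^2+\theta\|w_n\|^2\big).$$

Since $2C_1a\theta\le\frac12$, the last term can be absorbed on the left. Thus $w_n$ is a $(4C_1a,t_n)$-correction of $v_n$, and Theorem 2.3 applies. $\square$

**REMARK 2.5.** The number $\kappa$ enters the rate (2.9) but not the radius. If $\|I-A_n^{-1}B\|\le a_2<1$, then (1.6) holds with $t=\kappa$ and $a=9/(1-a_2)$. So Theorem 2.3 recovers the order $1-a_2$ of (1.3). In the applications below, $a$ stays bounded while $a_2\to1$.

The absolute constants produced by our proof are very small, and we have not optimized them. The gain is in the order of the radius. For a rapidly convergent inner solver, (1.3) is numerically better.

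## 3. Special cases and applications

In this section $c$ denotes a positive absolute constant, which may differ between statements. Let $\Lambda\ge1$.

We shall use one computation several times. Suppose that $D_n$ is self-adjoint, $D\le D_n\le\Lambda D$, and

$$-F(x_n)=Bu+\tau^{-1}D_nw$$

for some $u\in X$ and $\tau>0$. Take $t=\tau/\sqrt\Lambda$. Since $D^{-1}\le\Lambda D_n^{-1}$, (1.4) gives

$$K_t(B^{-1}F(x_n))^2+J_t(w)^2\le\|u\|^2+\|w\|^2+2\sqrt\Lambda\,\tau^{-1}(D_nw,w). \tag{3.1}$$

**COROLLARY 3.1.** *Let $A_n$ be arbitrary self-adjoint operators with $D\le A_n\le\Lambda D$.*

(i) *Suppose that $F'(x^*)=B\le D$, and that the (C) conditions hold with $\delta=0$, constant $L_0>0$ and*

$$r\le\frac c{L_0\sqrt\Lambda}. \tag{3.2}$$

*Then, for every $x_0\in U(x^*,r)$, (INLM) satisfies $\|x_n-x^*\|\le2e^{-cn/(\Lambda\kappa)}\|x_0-x^*\|$.*

(ii) *Suppose that $v=B^{-1}F$ satisfies the (G) conditions with $\theta\le c_2(\ell)/(3\sqrt\Lambda)$, and that $\ell B\le D$. Then, for every $x_0\in X$,*

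$$\|x_n-x^*\|\le2\sqrt\ell\,e^{-c_2(\ell)n/(3\Lambda\kappa)}\|x_0-x^*\| .$$

*Proof.* In case (i) put $\ell=1$. Apply (3.1) with $u=0$, $\tau=1$ and $D_n=A_n$. Its right side is at most $3\sqrt\Lambda(A_nw_n,w_n)$, while

$$2(A_nw_n,w_n)-\ell\|w_n\|^2\ge(A_nw_n,w_n).$$

So (2.5) holds with $a=3\sqrt\Lambda$ and $t_n=\Lambda^{-1/2}\le\kappa$. Now use Theorems 2.3 and 2.2. $\square$

**EXAMPLE 3.2.** Let $X=\mathbb R^2$, $B=D=I$ and $x^*=0$, and let $x^\perp$ denote $x$ rotated by a right angle. Put

$$F(x)=x+\tfrac L2\|x\|x^\perp,\qquad A_n=I+(\Lambda-1)\frac{x_nx_n^T}{\|x_n\|^2}.$$

Then $I\le A_n\le\Lambda I$ and $\|F'(x)-I\|=L\|x\|$. So (1.7) holds with $\delta=0$ and $L_0=L$. We have

$$x_{n+1}=(1-\Lambda^{-1})x_n-\tfrac L2\|x_n\|x_n^\perp .$$

If $\|x_0\|$ equals

$$\rho_\Lambda=\frac{2\sqrt{2\Lambda-1}}{\Lambda L}<\frac3{L\sqrt\Lambda},$$

then $\|x_n\|=\rho_\Lambda$ for all $n$. Hence (3.2) is optimal up to an absolute factor. Since $a=3\sqrt\Lambda$ here, so is the order $1/(aL_0)$ in Theorems 2.3 and 2.4.

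With the same rule for $A_n$, take instead $F(x)=x+\delta x^\perp$, where $\delta=\sqrt{2\Lambda-1}/\Lambda<5/a$. Then every nonzero starting point gives iterates of constant norm. So the restrictions $\delta=O(1/a)$ in Theorem 2.3 and $\theta=O(1/a)$ in Theorem 2.2 are necessary.

**REMARK 3.3.** For the nonlinear map of Example 3.2, take instead $A_n=D=\operatorname{diag}(1,\Lambda)$ for all $n$. The numbers $\|A_n^{-1}F'(x^*)\|$ and $\|A_n^{-1}F'(x^*)-I\|$ are unchanged. Yet Corollary 3.1 now gives the radius $c/L$, uniformly in $\Lambda$. These two numbers therefore do not determine the order of the convergence ball.

Moreover, the first step from $x_0=(0,\rho)$ increases the error whenever $\rho>\rho_\Lambda$. An argument based on one-step contraction in the energy norm thus cannot give a radius of order larger than $\Lambda^{-1/2}$.

The next result allows arbitrary durations and a nonlinear inner solver.

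**COROLLARY 3.4.** *Suppose the (C) conditions with $\theta(r)\le c/\sqrt\Lambda$. Let $D_n$ be arbitrary self-adjoint operators with $D\le D_n\le\Lambda D$. Each of the following methods converges to $x^*$ from every $x_0\in U(x^*,r)$:*

(i) *the regularized Newton method $A_n=F'(x_n)+D_n/\tau_n$, where $\tau_n>0$ and $\sum\tau_n=\infty$;*

(ii) *the method in which $w_n$ is obtained by any positive number of conjugate gradient steps, started at $0$ and preconditioned by $D_n$, for*

$$Q_nw=-F(x_n),\qquad Q_n=\tfrac12\big(F'(x_n)+F'(x_n)^*\big).$$

*Proof.* We may assume that $\theta(r)\le\frac14$ and $F(x_n)\ne0$. Write $w=w_n$, and let $\Delta=-2(F(x_n),w)-\|w\|^2$ be the bracket in (1.6).

(i) Use (3.1) with $\tau=\tau_n$ and $u=B^{-1}F'(x_n)w$. We have $\|u\|\le\frac54\|w\|$ and $\Delta\ge\frac12\|w\|^2+2(D_nw,w)/\tau_n$. Hence (1.6) holds with $a=6\sqrt\Lambda$ and $t_n=\tau_n/\sqrt\Lambda$.

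(ii) We have $\frac34B\le Q_n\le\frac54B$. Let $w^{(i)}$ be the inner iterates preceding $w$, and let $\rho_i=-F(x_n)-Q_nw^{(i)}\ne0$ be their residuals. The residuals are orthogonal with respect to $D_n^{-1}$, so

$$w=\sum_i\lambda_iD_n^{-1}\rho_i,\qquad\lambda_i=\frac{(\rho_i,w)}{(\rho_i,D_n^{-1}\rho_i)}.$$

Put $\psi=(Q_nw,w)=-(F(x_n),w)>0$. Each $w^{(i)}$ is a $Q_n$-orthogonal projection of $w$, and hence

$$(\rho_i,w)=\psi-(Q_nw^{(i)},w^{(i)})\in[0,\psi].$$

Let $\tau=\sum_i\lambda_i>0$. This is the usual regularization parameter of conjugate gradients; compare [10]. Let $\bar w=\tau^{-1}\sum_i\lambda_iw^{(i)}$. Then

$$-F(x_n)=Q_n\bar w+\tau^{-1}D_nw,\qquad(D_nw,w)\le\tau\psi,\qquad(Q_n\bar w,\bar w)\le\psi .$$

Use (3.1) with $u=B^{-1}Q_n\bar w$. Its right side is at most $(\frac54+\frac43+2\sqrt\Lambda)\psi$, while $\Delta\ge\frac23\psi$. So (1.6) holds with $a=7\sqrt\Lambda$. Also $\tau\ge\frac45|w|^2/\|w\|^2$, which is bounded below by a positive number independent of $n$.

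In both cases $\sum t_n=\infty$, and Theorem 2.3 applies. $\square$

We turn to (NAM), with $X=\mathbb R^k$. Given two splittings

$$F'(x)=M_1(x)-N_1(x)=M_2(x)-N_2(x),$$

its inner iteration starts from $w_n^{(0)}=0$ and reads

$$M_l(x_n)z_l=N_l(x_n)w_n^{(j)}-F(x_n)\quad(l=1,2),\qquad w_n^{(j+1)}=\tfrac12(z_1+z_2).$$

After $j_n\ge1$ inner steps one sets $x_{n+1}=x_n+w_n^{(j_n)}$.

We assume that the splittings are uniformly P-regular and bounded relative to $D$. That is, for some $0<\alpha\le\beta$, all $x\in U(x^*,2r)$ and all $y,z$,

$$\big((M_l(x)+N_l(x))y,y\big)\ge\alpha|y|^2,\qquad|(M_l(x)y,z)|\le\beta|y||z|,\qquad l=1,2. \tag{3.3}$$

No continuity in $x$ is assumed.

**THEOREM 3.5.** *Suppose the (C) conditions and (3.3), and let $r$ satisfy*

$$\delta+\int_0^{2r}L_0(u)\,du\le c\,\frac\alpha\beta .$$

*Then, for every $x_0\in U(x^*,r)$ and every sequence $\{j_n\}$, (NAM) is well defined and converges to $x^*$, with*

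$$\|x_n-x^*\|\le2\exp\Big(-c\,\frac\alpha\beta\sum_{i<n}\min\Big\{1,\frac{j_i}{\beta\kappa}\Big\}\Big)\|x_0-x^*\| .$$

*The same holds if every inner step uses its own splittings satisfying (3.3), and any convex combination in place of the arithmetic mean.*

*Proof.* We may assume that $\theta=\theta(r)\le\alpha/(8\beta)$. Since $M_l+N_l=2M_l-F'(x)$, (3.3) gives

$$(1-\theta)\|y\|^2\le(F'(x)y,y)\le2\beta|y|^2 .$$

Thus $\|y\|^2\le4\beta|y|^2$, and

$$2(M_ly,y)-\|y\|^2\ge\alpha|y|^2-\theta\|y\|^2\ge\tfrac\alpha2|y|^2 . \tag{3.4}$$

In particular, $M_l$ is invertible.

Put $v=B^{-1}(F(x_n)+F'(x_n)w_n^{(j)})$ and $d_l=z_l-w_n^{(j)}$. Then $M_ld_l=-Bv$, so $|v|_*\le\beta|d_l|$. With $t=1/\beta$, (1.4) gives

$$K_t(v)^2+J_t(d_l)^2\le6\beta|d_l|^2 .$$

By (3.4), $d_l$ is a $(12\beta/\alpha,1/\beta)$-correction of $v$.

The left side of (1.6) is convex in $w$, and the right side is concave. So every convex combination of the $d_l$ is a correction with the same parameters. Now apply Theorem 2.4. $\square$

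**COROLLARY 3.6.** *Suppose the (C) conditions with constant $L_0>0$. Suppose that the matrices $F'(x)$ have a symmetric sparsity pattern with at most $q$ entries in each row, and that*

$$\delta\le\frac cq,\qquad r\le\frac c{qL_0}.$$

*Let both splittings be Gauss–Seidel splittings, for orderings of the unknowns that may be chosen afresh at every inner step. Then (NAM) converges to $x^*$ from every $x_0\in U(x^*,r)$, for every sequence $\{j_n\}$.*

*Proof.* Let $D$ be the diagonal of $B$, and put $G=F'(x)$. We may assume that $\theta=\theta(r)\le1/(6q)$. Testing (1.7) on coordinate vectors gives

$$G_{ii}\ge(1-\theta)D_{ii},\qquad|G_{il}|\le2\sqrt{D_{ii}D_{ll}},\qquad|G_{il}-G_{li}|\le2\theta\sqrt{D_{ii}D_{ll}} .$$

For a given ordering, write $G=G_D+G_L+G_U$ as the sum of its diagonal, strictly lower and strictly upper parts. Then $M=G_D+G_L$, and

$$((M+N)y,y)=(G_Dy,y)+((G_L-G_U^T)y,y).$$

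A matrix with at most $q$ nonzero entries in each row and column, all of modulus at most $b$, has spectral norm at most $qb$. Hence $((M+N)y,y)\ge(1-\theta-2q\theta)|y|^2$, and (3.3) holds with $\alpha=\frac12$ and $\beta=2q$. Theorem 3.5 applies. $\square$

**REMARK 3.7.** Consider $-\Delta u+u\,\partial_1u=f$ with zero boundary values on a bounded polygonal or polyhedral domain in dimension two or three. Discretize it by linear finite elements on shape-regular meshes, and let $B$ be the stiffness matrix of $-\Delta$. Then $q$ is bounded independently of the mesh.

Let $C_\Omega$ be the norm of the embedding $H_0^1\subset L^4$. Hölder's inequality gives (1.7) with $L_0=2C_\Omega^2$ and $\delta=L_0\|u_h^*\|$, where $u_h^*$ is a discrete solution. Testing the equation with $u_h^*$ gives $\|u_h^*\|\le\|f\|_{H^{-1}}$.

So, when $\|f\|_{H^{-1}}$ is below a threshold independent of the mesh, Corollary 3.6 gives a convergence ball of fixed radius in $H_0^1$ on all these meshes. This holds even with one inner step and arbitrarily changing orderings. For such relaxations the radius in [2, Corollary 3.5] tends to zero like $(1-a_2)^2$.
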